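# A SHARP INEQUALITY BETWEEN SLOPES: CONTINUOUS SOLUTIONS OF VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a locally Lipschitz function on a Hilbert space have, at some point, limiting descent slope $c$, limiting ascent slope $a$ and Lipschitz modulus $L$. We prove that its weak slope $w$, the rate of continuous descent, satisfies $w^2\ge a^2+c^2-L^2$, and that this bound is sharp. A parametric version turns error bounds into continuous retractions onto solution sets when $a^2+c^2-L^2$ is bounded below by a positive constant. In particular, an $L$-Lipschitz equation that is metrically regular with constant $\kappa$ admits such a retraction when $L\kappa<\sqrt2$, and need not when $L\kappa=\sqrt2$. Below this threshold, in finite dimensions, square systems have Lipschitz local inverses and exact solutions persist under uniformly small, outer semicontinuous, convex-valued perturbations.

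**Keywords:** strong slope, weak slope, error bounds, metric regularity, Lipschitz quotients, generalized equations, fixed points.

**AMS Classification:** 49J53, 49J52, 58E05, 90C31

# 1 Error bounds and continuous solutions

Jofré and Wets [15] treat inclusions, fixed point problems and equilibrium problems through bifunctions. Given a parameter $p$ and a bifunction $F_p$, the solutions are the points where the *gap function* $g(x,p)=-\inf_yF_p(x,y)$ is nonpositive. Tight lopsided convergence makes each solution of a limit problem a limit of *approximate* solutions. Their §9, and the question of Pang in their Example 10.2, point to a further issue: when is it a limit of *exact* solutions? Aubin and Wets [1] obtain this from uniform conditions on the approximating mappings. We look for a condition on the limit problem alone.

An error bound places a solution near each approximate one. To apply a fixed point theorem, that solution must also be chosen continuously. These two requirements are governed by different slopes.

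Throughout, $X$ is a real Hilbert space and $\mathbb B(x,r)$ is a closed ball. Error bounds and metric regularity depend on the *strong slope* [6, 13],
$$|\nabla h|(x)=\limsup_{z\to x}\frac{(h(x)-h(z))^+}{\|z-x\|}.$$
Deformations depend on the *weak slope* $|dh|(\bar x)$ [7, 14, 16]. This is the supremum of the $w\ge0$ for which there are $\delta>0$ and a continuous $H:\mathbb B(\bar x,\delta)\times[0,\delta]\to X$ with
$$\|H(x,t)-x\|\le t,\qquad h(H(x,t))\le h(x)-wt .$$
The weak slope never exceeds the strong one. Our main result goes in the opposite direction. For $h$ locally Lipschitz, set
$$c=\liminf_{z\to x}|\nabla h|(z),\qquad a=\liminf_{z\to x}|\nabla(-h)|(z),\qquad L=\operatorname{lip}h(x),$$
where lower limits include $z=x$. We shall prove that
$$\boxed{\;|dh|(x)^2\ \ge\ \Pi h(x):=a^2+c^2-L^2 .\;}\tag{1}$$
In $\mathbb R^n$, with $\partial$ the limiting subdifferential, one has $c=\operatorname{dist}(0,\partial h(x))$ [9] and $L=\max\{|u|:u\in\partial h(x)\}$ [21, Theorem 9.13]. Therefore
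$$\Pi h(x)=\operatorname{dist}(0,\partial h(x))^2+\operatorname{dist}(0,\partial(-h)(x))^2-\max_{u\in\partial h(x)}|u|^2 .\tag{2}$$
Only the lengths of subgradients appear, and no convex hull is taken.

Earlier routes to continuous solutions use convexity of the inverse images, as in Dontchev's version of the Bartle–Graves theorem [8], or nonsingularity of convexified derivatives, as in Clarke [3]. For distance functions, $c=L=1$ off the set, and $\Pi h>0$ becomes the noncriticality of Grove and Shiohama [10].

The closest work concerns Lipschitz, metrically regular maps, called Lipschitz quotients in [2]. Xu and Yao [22] prove a homotopy lifting theorem for such maps on finite-dimensional Alexandrov spaces when $L\kappa$ is very close to $1$. For maps of $\mathbb R^n$ onto itself, a comparison of volumes gives injectivity when $L\kappa<2^{1/n}$. The bound $2$ suffices in the plane, by Maleva [19]. It suffices in every dimension for maps assumed to have discrete fibers, by Kauranen, Luisto and Tengvall [17]; see [12] on that assumption. Ma and Sun [18] pass from metric regularity to invertibility for generalized equations over $C^2$-cone reducible sets. We assume neither discreteness nor any such structure. We know of no earlier inequality of the type (1).

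The examples of §2 show what is best possible. In §3 we prove (1) and its parametric form, and in §4 we add Hölder estimates. Generalized equations, their approximations and fixed points occupy §5–7. Remark 7.4 records two thresholds that we have not determined.

# 2 Examples

We first extend the notation to parameters. Let $P$ be a metric space, $O\subset X\times P$ open and $g:O\to\mathbb R$ continuous. At $\xi=(x,p)$, let $c(\xi)$ and $a(\xi)$ be the lower limits of $|\nabla g(\cdot,q)|(z)$ and $|\nabla(-g(\cdot,q))|(z)$ as $(z,q)\to\xi$. Let $L(\xi)$ be the infimum of the Lipschitz constants in the first variable that are valid on some neighborhood of $\xi$. Put
$$\Pi g=a^2+c^2-L^2,\qquad Z(p)=\{x\mid g(x,p)\le0\},$$
with $\Pi g=-\infty$ where $L=\infty$. The function $\Pi g$ is lsc (lower semicontinuous).

**2.1 Example** (equality). *Suppose $0\le a,c\le L$ and $L^2\le a^2+c^2$. Some function on $\mathbb R^3$ has these three constants at the origin and satisfies (1) there with equality.*

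**Detail.** Let $w=\sqrt{a^2+c^2-L^2}$ and
$$h(x)=wx_1+\sqrt{L^2-c^2}\,|x_2|-\sqrt{L^2-a^2}\,|x_3| .$$
The Lipschitz modulus is $L$. The strong slope of $h$ is $c$ where $x_2=0$ and $L$ elsewhere. That of $-h$ is $a$ where $x_3=0$ and $L$ elsewhere. Translation along the first axis gives $|dh|(0)\ge w$.

Conversely, let $H$ descend at rate $w'$, and fix a small $t>0$. As $s$ runs from $-2t$ to $2t$, the third coordinate of $H((0,0,s),t)$ changes sign. Where it vanishes, $-wt\le h(H)\le -w't$. Hence $w'\le w$. $\square$

**2.2 Example** (the borderline). *The condition $\Pi g\ge0$ on $\{g>0\}$ allows arbitrary continuous solution mappings.*

**Detail.** Let $\Phi:P\rightrightarrows\mathbb R^n$ be continuous with nonempty closed values, so that $\operatorname{dist}(x,\Phi(p))$ is continuous. On $X=\mathbb R^n\times\mathbb R$ define
$$g((x,s),p)=\operatorname{dist}(x,\Phi(p))+|s| .$$
Then $L\le\sqrt2$, both slopes are at least $1$ where $g>0$, and $Z(p)=\Phi(p)\times\{0\}$. $\square$

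**2.3 Example** (rotating derivatives). *For small $\varepsilon>0$, the map $f(z)=ze^{i\varepsilon\ln|z|}$ of $\mathbb C$ and its inverse have Lipschitz constants close to $1$. Yet Clarke's generalized Jacobian at $0$ contains the zero matrix.*

**Detail.** In polar frames, the Jacobian is a shear of size $\varepsilon$. Replacing $z$ by $e^{-\pi/\varepsilon}z$ changes the sign of the Jacobian matrix. $\square$

# 3 The slope inequality

We use Ekeland's principle in the following form. If $h$ is continuous and bounded below on a complete metric space, then for each $x$ and $\gamma>0$ there is a $z$ that minimizes $h+\gamma\operatorname{dist}(\cdot,z)$ and satisfies $h(z)+\gamma\operatorname{dist}(z,x)\le h(x)$. The first lemma is a standard consequence.

**3.1 Lemma** (descent). *Let $h$ be Lipschitz on $\mathbb B(x,r)$. Suppose $|\nabla h|(z)>\gamma>0$ at every interior point $z$ with $h(z)\le h(x)$. Then $h(z)\le h(x)-\gamma r$ for some $z\in\mathbb B(x,r)$.*

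**Proof.** Apply Ekeland's principle on the ball. If the resulting point were interior, its slope would be at most $\gamma$. So $\|z-x\|=r$. $\square$

The next lemma is the key step: a lower bound on ascent limits the failure of convexity.

**3.2 Lemma** (Jensen's inequality with a defect). *Let $h$ be $L$-Lipschitz on $U\subset X$, let $0<a<L$ and put $b=\sqrt{L^2-a^2}$. For a convex combination $\bar z=\sum\lambda_iz_i$ of points of $U$, put $\sigma^2=\sum\lambda_i\|z_i-\bar z\|^2$. Suppose $\mathbb B(\bar z,a\sigma/b)\subset U$, and that $|\nabla(-h)|>a$ at the interior points of this ball where $h\ge h(\bar z)$. Then*
$$h(\bar z)\le\sum\lambda_ih(z_i)+b\sigma .$$

**Proof.** We may assume $\sigma>0$. For every $z\in X$,
$$\sum\lambda_i\|z_i-z\|^2=\sigma^2+\|\bar z-z\|^2 .\tag{3}$$
Let $t=a\sigma/b$. Lemma 3.1, applied to $-h$, gives $z\in\mathbb B(\bar z,t)$ with $h(z)\ge h(\bar z)+at$. By the Lipschitz bound and (3),
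$$h(\bar z)+at\le\sum\lambda_i\big(h(z_i)+L\|z_i-z\|\big)\le\sum\lambda_ih(z_i)+L\sqrt{\sigma^2+t^2}.$$
For our choice of $t$, one has $L\sqrt{\sigma^2+t^2}-at=b\sigma$. $\square$

We can now average descent points and still descend. The passage from local to global maps, in Steps 2 and 3 below, adapts the technique of metric critical point theory [4, 14].

**3.3 Theorem** (continuous error bound). *Let $w>0$ and suppose $\Pi g>w^2$ at every point of $O$ where $g>0$. On the set*
$$O'=\big\{(x,p)\in O\ \big|\ \mathbb B\big(x,g^+(x,p)/w\big)\times\{p\}\subset O\big\}$$
*there is a continuous map $R$ such that*
$$R(x,p)\in Z(p),\qquad \|R(x,p)-x\|\le g^+(x,p)/w .$$
*When $O=X\times P$, every $Z(p)$ is therefore a nonempty retract of $X$, and a continuous selection of $Z$ passes through every point of its graph.*

**Proof.** *Step 1: local descent.* Fix $\xi_0=(x_0,p_0)$ in $\Omega=\{g>0\}$. Neither $a(\xi_0)$ nor $c(\xi_0)$ exceeds $L(\xi_0)$, so both are positive. Choose numbers
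$$0<a<a(\xi_0),\qquad 0<c<c'<c(\xi_0),\qquad L>L(\xi_0)$$
with $a^2+c^2-L^2>w^2$. With $b=\sqrt{L^2-a^2}$, this says that $b^2+w^2<c^2$.

Choose $\varepsilon>0$ and an open neighborhood $N$ of $p_0$ with $\mathbb B(x_0,\varepsilon)\times N\subset\Omega$. Take them so small that, on this set, $g$ is $L$-Lipschitz in $x$ and the slopes of $g$ and $-g$ exceed $c'$ and $a$. Put
$$\delta=\varepsilon/(2+a/b),\qquad U=\operatorname{int}\mathbb B(x_0,\delta)\times N .$$
For $\xi=(x,p)\in U$ and $0<r\le\delta$, let
$$D(\xi,r)=\{z\mid \|z-x\|<r,\ \ g(z,p)<g(\xi)-cr\}.$$
This set is nonempty, by Lemma 3.1 with $\gamma=c'$ and a radius in $(cr/c',r)$. For each $z$, the set of $(\xi,r)$ with $z\in D(\xi,r)$ is open. A locally finite partition of unity subordinate to these sets gives a continuous $H:U\times(0,\delta]\to X$ with
$$H(\xi,r)\in\operatorname{con}D(\xi,r).$$
Setting $H(\xi,0)=x$ preserves continuity.

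Write $H(\xi,r)=\sum\lambda_iz_i$ with $z_i\in D(\xi,r)$. Define $\sigma$ as in Lemma 3.2, and let $\rho=\|H(\xi,r)-x\|$. By (3), $\sigma^2+\rho^2\le r^2$. The ball required in Lemma 3.2 lies in $\mathbb B(x_0,\varepsilon)$, by the choice of $\delta$. That lemma and the Cauchy–Schwarz inequality give, for $r>0$,
$$g(H(\xi,r),p)+w\rho\ \le\ g(\xi)-cr+b\sigma+w\rho\ \le\ g(\xi)-\big(c-\sqrt{b^2+w^2}\big)r\ <\ g(\xi).\tag{4}$$

*Step 2: countably many global maps.* The sets $U$ cover the metric space $\Omega$. By Stone's theorem, this cover has an open refinement $\bigcup_{j\in\mathbb N}\mathcal V_j$ in which each family $\mathcal V_j$ is discrete. That is, every point of $\Omega$ has a neighborhood meeting at most one member of $\mathcal V_j$.

For each member $V$, choose some $U\supset V$, with its $H$ and $\delta$. Choose also a continuous $\theta_V:\Omega\to[0,\delta]$ that is positive exactly on $V$. Define $T_j:O\to O$ by
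$$T_j\xi=\big(H(\xi,\theta_V(\xi)),p\big)\quad\text{if }\xi\in V\in\mathcal V_j,\qquad T_j\xi=\xi\quad\text{otherwise.}$$
These maps leave $p$ unchanged. Writing $\|T_j\xi-\xi\|$ for the displacement in $X$, we get from (4)
$$g^+(T_j\xi)+w\|T_j\xi-\xi\|\le g^+(\xi),\tag{5}$$
with strict inequality on $\bigcup\mathcal V_j$. Discreteness and the bound $\|T_j\xi-\xi\|\le\theta_V(\xi)$ on $V$ make $T_j$ continuous on $\Omega$. By (5), it is also continuous at the points of $O\setminus\Omega$.

*Step 3: iteration.* Choose a sequence $(j_k)$ in which every index occurs infinitely often. For $\xi=(x,p)\in O'$, let
$$\xi^0=\xi,\qquad \xi^k=(x^k,p)=T_{j_k}\xi^{k-1}.$$
Summing (5) shows that $x^k$ converges to a point $R(\xi)$, and that
$$\|R(\xi)-x^k\|\le g^+(\xi^k)/w\qquad(k\ge0).\tag{6}$$
The case $k=0$ is the asserted estimate. It also places $\xi^\infty=(R(\xi),p)$ in $O$.

Passing to the limit along the $k$ with $j_k=j$ gives $T_j\xi^\infty=\xi^\infty$ for every $j$. The strict inequality in (5) then excludes $\xi^\infty\in\Omega$. Thus $R(\xi)\in Z(p)$.

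Finally, fix $\xi\in O'$ and $\eta>0$, and choose $k$ with $g^+(\xi^k)<w\eta$. The $k$th iterate depends continuously on the starting point, so the same inequality holds for nearby starting points. By (6), near $\xi$ the map $R$ is within $\eta$ of a continuous map. Hence $R$ is continuous. $\square$

**3.4 Theorem** (the slope inequality). *Inequality (1) holds for every locally Lipschitz function on an open subset of a Hilbert space.*

**Proof.** There is nothing to prove if $\Pi h(\bar x)\le0$. Otherwise take $w>0$ with $w^2<\Pi h(\bar x)$. By lower semicontinuity, $\Pi h>w^2$ on an open ball $U$ of some radius $3\delta$ about $\bar x$. Apply Theorem 3.3 to $g(x,p)=h(x)-p$ on $U\times\mathbb R$. The map
$$H(x,t)=R\big(x,\,h(x)-wt\big)$$
is defined on $\mathbb B(\bar x,\delta)\times[0,\delta]$ and shows that $|dh|(\bar x)\ge w$. $\square$

By Example 2.1, the constants in Theorems 3.3 and 3.4 cannot be improved.

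At a mountain pass, neither $\partial h$ nor $\partial(-h)$ need contain $0$, as the local model $|x_1|-|x_2|$ shows. The following rule does hold, and that model satisfies it with equality.

**3.5 Corollary** (mountain passes). *Let $h:\mathbb R^n\to\mathbb R$ be locally Lipschitz with bounded lower level sets. Let $m$ be the infimum, over paths from $u_0$ to $u_1$, of the maximum of $h$ along the path. If $m>\max\{h(u_0),h(u_1)\}$, then some $x$ with $h(x)=m$ satisfies*
$$\operatorname{dist}(0,\partial h(x))^2+\operatorname{dist}(0,\partial(-h)(x))^2\le(\operatorname{lip}h(x))^2 .$$

**Proof.** Otherwise, compactness and lower semicontinuity give $w,\varepsilon>0$ with $\Pi h>w^2$ on $\{|h-m|<\varepsilon\}$. Apply Theorem 3.3, without parameters, to $g=h-m+\eta$ on $O=\{h<m+\varepsilon\}$. For small $\eta>0$, the set $O'$ contains $\{h\le m+\eta\}$, and $R$ fixes $u_0$ and $u_1$. Then $R$ takes a path of height below $m+\eta$ to one of height at most $m-\eta$, a contradiction. $\square$

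# 4 Hölder continuity

When the three constants are uniform, a retraction can be built with a modulus of continuity that does not depend on the dimension. Lemma 3.2 makes the solution sets *paraconvex* in the sense of Michael [20]. We follow his iteration, but replace partitions of unity by a proximal step.

**4.1 Theorem** (Hölder retractions). *Let $g:X\times P\to[0,\infty)$ be $L$-Lipschitz in $x$ and $1$-Lipschitz in $p$. Suppose that, wherever $g>0$, the strong slopes in $x$ of $g$ and $-g$ exceed constants $c>0$ and $a\in(0,L)$ with $L^2<a^2+c^2$. Put*
$$\alpha=\frac{\sqrt{L^2-a^2}}{c}\in(0,1),\qquad \beta=\frac{\ln\alpha}{\ln\alpha+2\ln(1-\alpha)}\in(0,1).$$
*There is a map $R$ with $R(x,p)\in Z(p)$ and $\|R(x,p)-x\|\le g(x,p)/(c(1-\sqrt\alpha))$ that has the following property. If $D>0$, if $g(x,p)$ and $g(x',p')$ are at most $cD$, and if*
$$s:=\frac{\|x-x'\|}{D}+\sqrt{\frac{\operatorname{dist}(p,p')}{cD}}\le1,$$
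*then $\|R(x,p)-R(x',p')\|\le C_\alpha Ds^\beta$, where $C_\alpha$ depends only on $\alpha$.*

**Proof.** Ekeland's principle on $X$, with $\gamma=c$, gives a point of $Z(p)$ within $g(x,p)/c$ of any $x$. Write $d_p=\operatorname{dist}(\cdot,Z(p))$ and $\eta=\operatorname{dist}(p,p')/c$. Then each point of $Z(p)$ is within $\eta$ of a point of $Z(p')$, and conversely.

For a convex combination $\bar z$ of points of $Z(p)$, Lemma 3.2 gives $d_p(\bar z)\le\alpha\sigma$. (The lemma applies if $g(\bar z,p)>0$, and the inequality is trivial otherwise.) Let $\varphi_p$ be the closed convex hull of the function equal to $\|\cdot\|^2$ on $Z(p)$ and to $\infty$ elsewhere. By (3),
$$\varphi_p(z)\ge\|z\|^2+d_p(z)^2/\alpha^2,\tag{7}$$
with equality on $Z(p)$.

Let $T_px$ minimize
$$J_p(z)=\varphi_p(z)-\|z\|^2+\|z-x\|^2/\alpha ,$$
and let $m_p$ be the minimum. Up to a constant, $J_p=\varphi_p+\lambda\|\cdot\|^2-2\langle x,\cdot\rangle/\alpha$, where $\lambda=1/\alpha-1>0$. Strong convexity shows that $T_p$ is well defined and Lipschitz with constant $K=1/(1-\alpha)$, and that
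$$\lambda\|z-T_px\|^2\le J_p(z)-m_p .\tag{8}$$
Testing with points of $Z(p)$ gives $m_p\le d_p(x)^2/\alpha$. By (7),
$$\|T_px-x\|\le d_p(x),\qquad d_p(T_px)\le\sqrt\alpha\,d_p(x).$$
Hence $R(x,p)=\lim_kT_p^kx$ exists, lies in $Z(p)$, and satisfies
$$\|R(x,p)-T_p^kx\|\le\frac{\alpha^{k/2}d_p(x)}{1-\sqrt\alpha}.\tag{9}$$

Next we vary $p$ with $x$ fixed. The number $m_p$ is the infimum of
$$Q=\sum\lambda_i\|z_i-x\|^2+\lambda\|\bar z-x\|^2$$
over convex combinations of points of $Z(p)$. Moving each $z_i$ by at most $\eta$ into $Z(p')$ changes $\sqrt Q$ by at most $\eta/\sqrt\alpha$. Thus $|\sqrt{m_p}-\sqrt{m_{p'}}|\le\eta/\sqrt\alpha$.

Take combinations with $Q\to m_p$. By (8), their barycenters converge to $T_px$. The barycenters $z'$ of the moved combinations differ from these by at most $\eta$, and
$$\limsup\sqrt{J_{p'}(z')}\le\sqrt{m_{p'}}+2\eta/\sqrt\alpha .$$
Applying (8) at $p'$ yields
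$$\|T_px-T_{p'}x\|\le\eta+2\sqrt{K\eta\,(d_{p'}(x)+\eta)} .$$
The right side is at most $4\sqrt{K\eta D}$ when $\eta\le D$ and $d_{p'}(x)\le D$. These conditions hold at all the iterates $T_{p'}^kx'$. So $e_k=\|T_p^kx-T_{p'}^kx'\|$ satisfies $e_{k+1}\le Ke_k+4\sqrt{K\eta D}$. Together with (9), this gives
$$\|R(x,p)-R(x',p')\|\le C'_\alpha D\,(K^ks+\alpha^{k/2})\qquad(k\ge0).$$
For $s>0$, take the least $k$ with $(\sqrt\alpha/K)^k\le s$. Both terms are then bounded by a multiple of $s^\beta$ that depends only on $\alpha$. $\square$

The exponent $\beta$ tends to $1$ as $\alpha\to0$, but the value $1$ cannot be reached.

**4.2 Example** (no Lipschitz retraction). *For arbitrarily small $\alpha$, the set $Z$ in Theorem 4.1 may fail to be a locally Lipschitz retract, even in $\mathbb R^2$.*

**Detail.** The function $W(t)=\sum_{k\ge0}2^{-k}\cos(2^kt)$ has a finite derivative nowhere [11], so it has infinite variation on every interval. On any interval of length $r$, it is within $4r$ of an affine function: linearize the terms with $2^kr\le1$ and discard the others.

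Let $Z$ be the graph of $\varepsilon W$ and let $g=\operatorname{dist}(\cdot,Z)$. Off $Z$, the Lipschitz modulus and the descent slope equal $1$. Suppose $g(x)=d>0$, and put $\theta=24\varepsilon<1/2$. Over the interval of length $6d$ centered at $x_1$, the graph is vertically within $\theta d$ of a line. The projection of $x$ on this line has its abscissa in that interval, so the line is at distance at least $(1-\theta)d$ from $x$.

Let $e$ be the unit normal to the line that points toward $x$. Every nearest point $z\in Z$ to $x$ satisfies $\langle e,x-z\rangle\ge(1-2\theta)d$. The ascent slope is therefore at least $1-2\theta$, and $\alpha$ can be taken as small as we wish.

A locally Lipschitz retraction would take a segment joining two points of $Z$ to a rectifiable path joining them in $Z$. No such path exists. $\square$

# 5 Generalized equations

Let $Y$ be a Banach space, and let $S:X\rightrightarrows Y$ have nonempty, closed, bounded, convex values. As in [15, §9], associate with it the support bifunction
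$$K(x,v)=\sup\{\langle v,y\rangle\mid y\in S(x)\}.$$
The gap function of the inclusion $S(x)\ni d$ is
$$g(x,d)=-\inf_{\|v\|\le1}\big(K(x,v)-\langle v,d\rangle\big)=\operatorname{dist}(d,S(x)).$$
Given $\bar d\in S(\bar x)$, a *continuous correction with constant $\mu$* is a continuous map $R$, defined near $(\bar x,\bar d)$, such that
$$S(R(x,d))\ni d,\qquad \|R(x,d)-x\|\le\mu\operatorname{dist}(d,S(x)).$$

**5.1 Theorem** (inclusions). *Let $a,\kappa>0$. Suppose that, for $(x,d)$ near $(\bar x,\bar d)$,*

(a) *$S$ is $L$-Lipschitz for the Hausdorff distance;*

(b) *$S$ is metrically regular with constant $\kappa$, that is, $\operatorname{dist}(x,S^{-1}(d))\le\kappa\operatorname{dist}(d,S(x))$;*

(c) *$|\nabla K(\cdot,v)|(x)\ge a$ for every unit vector $v\in Y^*$.*

*If $L^2<a^2+\kappa^{-2}$, there is a continuous correction with any constant $\mu>(a^2+\kappa^{-2}-L^2)^{-1/2}$.*

*If the hypotheses hold on all of $X\times Y$, the correction can be defined everywhere. In that case there is also a correction, with a possibly larger constant, that satisfies the Hölder estimate of Theorem 4.1.*

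**Proof.** By (a), $g$ is $L$-Lipschitz in $x$. It is also $1$-Lipschitz in $d$. Take $(x,d)$ close to $(\bar x,\bar d)$ with $g(x,d)>0$.

For small $t>0$, choose $y\in S(x)$ with $\|d-y\|\le g(x,d)+t^2$, and set $d_t=y+t(d-y)/\|d-y\|$. This point is close to $\bar d$. By (b), there is $x_t$ with $d_t\in S(x_t)$ and $\|x_t-x\|\le\kappa t+t^2$. Then $g(x_t,d)\le g(x,d)-t+t^2$, so the descent slope is at least $1/\kappa$.

By separation, some unit $v$ satisfies $g(x,d)=\langle v,d\rangle-K(x,v)$. Since $g(z,d)\ge\langle v,d\rangle-K(z,v)$ for all $z$, condition (c) makes the ascent slope at least $a$.

Apply Theorem 3.3 with $w=1/\mu$. As $g(\bar x,\bar d)=0$, the set $O'$ is a neighborhood of $(\bar x,\bar d)$. In the global case take $O=X\times Y$. Theorem 4.1 then applies too, after a slight decrease of the two slope bounds. $\square$

For equations, condition (c) is automatic.

**5.2 Theorem** (the threshold $\sqrt2$). *Let $f:X\to Y$ be $L$-Lipschitz and metrically regular with constant $\kappa$ near $(\bar x,f(\bar x))$. If $L\kappa<\sqrt2$, there is a continuous correction with any constant*
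$$\mu>\frac{\kappa}{\sqrt{2-(L\kappa)^2}} .$$
*The global assertions of Theorem 5.1 hold under global hypotheses. For each value of $L\kappa$ in $[1,\sqrt2)$, the bound on $\mu$ cannot be lowered. For $L\kappa=\sqrt2$, a continuous correction need not exist.*

**Proof.** Given a unit $v\in Y^*$, choose a unit $e\in Y$ with $\langle v,e\rangle$ close to $-1$. Solving $f(x_t)=f(x)+te$ by metric regularity shows that 5.1(c) holds with $a=1/\kappa$.

For sharpness, take the function $h$ of Example 2.1 with $a=c=1/\kappa$. Ekeland's principle, applied to $|h-d|$, shows that $h$ is metrically regular with constant $\kappa$. A correction with constant $\mu$ gives the deformation $H(x,t)=R(x,h(x)-t/\mu)$. Therefore
$$1/\mu\le|dh|(0)=\sqrt{2-(L\kappa)^2}\,/\kappa .\qquad\square$$

At the threshold, the example is $|x_2|-|x_3|$, whose nonzero level sets are disconnected. Below it, under global hypotheses, all solution sets are retracts of $X$ and hence contractible.

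In finite dimensions there is a finer test, which treats each direction separately. It uses the coderivative at one point, $D^*f(\bar x)(v)=\partial\langle v,f\rangle(\bar x)$ [21, Proposition 9.24]. Every $C^1$ map with surjective derivative passes it, however ill-conditioned that derivative may be.

**5.3 Corollary** (coderivative criterion). *Let $f:\mathbb R^n\to\mathbb R^m$ be Lipschitz near $\bar x$. Suppose that, for every $v\ne0$,*
$$\min_{u\in D^*f(\bar x)(v)}|u|^2+\min_{u\in D^*f(\bar x)(-v)}|u|^2>\max_{u\in D^*f(\bar x)(v)}|u|^2 .\tag{10}$$
*Then $f$ has a continuous correction near $(\bar x,f(\bar x))$.*

**Proof.** Write $f_v=\langle v,f\rangle$. By (2), condition (10) says that $\Pi f_v(\bar x)>0$. If $\ell$ is a Lipschitz constant of $f$, replacing $v$ by $v'$ changes each slope and Lipschitz modulus by at most $\ell|v-v'|$. Thus $\Pi f_v(x)$ is lsc in $(x,v)$. By compactness, there is $w>0$ such that $\Pi f_v(x)>w^2$ for all unit $v$ and all $x$ near $\bar x$.

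Let $g(x,d)=|f(x)-d|>0$ and $v=(f(x)-d)/|f(x)-d|$. For $(y,d')$ near $(f(x),d)$, the gradient of $y\mapsto|y-d'|-\langle v,y\rangle$ is arbitrarily small. So $g(\cdot,d')-f_v$ has an arbitrarily small Lipschitz constant near $x$, and $\Pi g(x,d)=\Pi f_v(x)$. Theorem 3.3 applies. $\square$

# 6 Convergence of exact solutions

We now return to the approximation question. The approximating mappings need not be Lipschitz or metrically regular.

**6.1 Theorem** (persistence, with a linear rate). *Let $S:X\rightrightarrows\mathbb R^m$ have a continuous correction with constant $\mu$ near $(\bar x,\bar d)$, as provided by 5.1, 5.2 or 5.3. Let the mappings $S^\nu$ be osc (outer semicontinuous) and convex-valued. Suppose that, on a fixed neighborhood of $\bar x$,*
$$S(x)\subset S^\nu(x)+\mathbb B(0,\delta_\nu),\qquad\delta_\nu\to0 .$$
*If $d^\nu\to\bar d$, then for all large $\nu$ there is $x^\nu$ with*
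$$S^\nu(x^\nu)\ni d^\nu,\qquad\|x^\nu-\bar x\|\le\mu\big(\delta_\nu+|d^\nu-\bar d|\big).$$

**Proof.** Put $s(y)=R(\bar x,y)$. Then $y\in S(s(y))$ and $\|s(y)-\bar x\|\le\mu|y-\bar d|$. For large $\nu$, define on $\mathbb B(d^\nu,\delta_\nu)$ the mapping
$$\Gamma(y)=d^\nu+y-\big(S^\nu(s(y))\cap\mathbb B(y,\delta_\nu)\big).$$
It is osc, and its values are nonempty compact convex subsets of $\mathbb B(d^\nu,\delta_\nu)$. Kakutani's theorem gives $y\in\Gamma(y)$, which means that $d^\nu\in S^\nu(s(y))$. Take $x^\nu=s(y)$. $\square$

**6.2 Corollary** (convergence of solution sets). *Let $f:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz. Suppose that each zero of $f$ satisfies either (10) or the condition $L\kappa<\sqrt2$ of Theorem 5.2. Let the mappings $S^\nu$ be osc and uniformly locally bounded, have nonempty convex values, and converge graphically to $f$. Then, for every sequence $d^\nu\to0$,*
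$$\operatorname{Lim}_\nu\,(S^\nu)^{-1}(d^\nu)=f^{-1}(0).$$

**Proof.** Graphical convergence places the outer limit in $f^{-1}(0)$. Moreover, $\sup_{y\in S^\nu(x)}|y-f(x)|\to0$ uniformly on compact sets. Otherwise, local boundedness would give a cluster point of the graphs outside $\operatorname{gph}f$. Theorem 6.1 now places every zero of $f$ in the inner limit. $\square$

# 7 Square systems and fixed points

**7.1 Theorem** (inverse functions). *Let $f:\mathbb R^n\to\mathbb R^n$ be Lipschitz near $\bar x$. Suppose that it satisfies there either (10) or the condition $L\kappa<\sqrt2$ of Theorem 5.2. Then $f$ is a homeomorphism between neighborhoods of $\bar x$ and $f(\bar x)$, with Lipschitz inverse.*

*If $f$ is globally $L$-Lipschitz and globally metrically regular with constant $\kappa$, and $L\kappa<\sqrt2$, then it is a bi-Lipschitz homeomorphism of $\mathbb R^n$.*

**Proof.** The map $s=R(\bar x,\cdot)$ is continuous and injective on an open neighborhood $V$ of $f(\bar x)$. By invariance of domain, $s(V)$ is an open neighborhood of $\bar x$. On it, $f$ is the inverse of $s$.

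For $y,y'$ close to $f(\bar x)$, the point $R(s(y),y')$ lies in $s(V)$, so it equals $s(y')$. Hence $|s(y)-s(y')|\le\mu|y-y'|$.

In the global case, $s(\mathbb R^n)$ is open. It is also closed, being the set where $s\circ f$ is the identity. Thus $s$ is onto, and the same estimate holds everywhere. $\square$

The next statement answers the question in [15, Example 10.2] with exact fixed points, for maps that satisfy our conditions.

**7.2 Corollary** (fattened mappings). *Let $F$ map a neighborhood of $\bar x=F(\bar x)$ into $\mathbb R^n$, and let $I-F$ satisfy the local hypotheses of Theorem 7.1. Let the mappings $F^\varepsilon$ be osc and convex-valued, with $\operatorname{dist}(F(x),F^\varepsilon(x))\le\varepsilon$ on that neighborhood. For small $\varepsilon$, the mapping $F^\varepsilon$ has a fixed point within $\mu\varepsilon$ of $\bar x$, where $\mu$ depends only on $F$ and $\bar x$.*

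**Proof.** Apply Theorem 6.1 to $I-F$ and $I-F^\varepsilon$. $\square$

The sign of $\Pi g$ is also the dividing line for an existence theorem without convex values.

**7.3 Proposition** (set-valued fixed points). *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $g:\mathbb R^n\times C\to\mathbb R$ be continuous, with $Z(p)\subset C$ for all $p$. If $\Pi g$ is bounded below by a positive constant on $\{g>0\}$, then $Z$ has a fixed point. The conclusion can fail if only $\Pi g\ge0$ is assumed there, even when $Z$ is continuous with nonempty compact values.*

**Proof.** With $R$ from Theorem 3.3, apply Brouwer's theorem to $p\mapsto R(p,p)$.

For the failure, let $C$ be the unit ball of $\mathbb R^2\times\mathbb R$, and write $p=(p',p_3)$. In Example 2.2 take
$$\Phi(p)=\{x\in\mathbb R^2\mid |x|=1,\ \langle x,p'\rangle\le\tfrac12\},$$
a familiar type of mapping without fixed points (cf. [5]). It has a closed graph. It is inner semicontinuous because the points where the inequality is strict are dense in each value. A fixed point would satisfy both $|p'|=1$ and $|p'|^2\le\frac12$. $\square$

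**7.4 Remark** (what is not settled). We have shown that $\sqrt2$ is the exact threshold for continuous corrections. We have not determined the exact thresholds for two of their consequences.

For injectivity of square systems, the threshold valid in all dimensions lies in $[\sqrt2,2]$. The upper bound comes from the map $z\mapsto z^2/|z|$ of $\mathbb C$, which has $L=2$ and $\kappa=1$.

For persistence of solutions, it lies in $[\sqrt2,4]$. To see the upper bound, define on $\mathbb C^2$
$$\omega(z)=\big(z_1^2/|z_1|,\,z_2\big),\qquad \chi(z)=\big(2z_1\bar z_2,\ |z_1|^2-|z_2|^2\big)/|z|,$$
extended by continuity. Both maps preserve norms, are $2$-Lipschitz, and are metrically regular with constant $1$. So $f(z,t)=(\chi(\omega(z)),t)$, from $\mathbb R^5$ to $\mathbb R^4$, has $L\kappa\le4$. On the unit sphere, $f$ represents the suspension of twice the Hopf class, which vanishes in $\pi_4(S^3)=\mathbb Z/2$. It can therefore be redefined inside the ball of radius $1/\nu$, continuously, with values of norm $1/\nu$. The resulting maps converge uniformly to $f$ and have no zeros.
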